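# The Randomized Verification Complexity of Goldstein Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many oracle queries a randomized verifier needs, with the help of an untrusted prover, to certify an $(\epsilon,\delta)$-Goldstein stationary point of an $L$-Lipschitz function on $\mathbb R^d$. For $L\ge2\epsilon$, exact oracles and soundness error $0<s\le 1/3$, the answer is
$$\Theta\Big(\min\Big\{d,\ \frac{L^2}{\epsilon^2},\ \frac L\epsilon\sqrt{\log\frac1s}\Big\}\Big).$$
The same holds for a prescribed point, given an arbitrarily small slack in the radius. The upper bound uses one message and only function values, although deterministic verifiers need exponentially many values. The lower bound allows interaction and gradients, and it shows that the known Carathéodory certificates are optimal. The square root comes from choosing the queries by vector balancing.

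We also show that, at constant error, $O(L/\epsilon)$ values verify a uniform Goldstein point under adversarial noise of order $\epsilon\delta/\sqrt d$, using a long proof. No asymptotically larger noise allows a dimension-free bound. At a smaller, inverse polynomial noise level, a two-message protocol needs $\tilde O(L/\epsilon)$ values from the verifier and $O(L^2/\epsilon^2)$ from the prover.

## 1 Introduction

Consider the problem of minimizing an $L$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ that is bounded below, with no smoothness or convexity assumption. Such problems include the training of ReLU networks, a task that is often delegated. The party who receives the result would like to check it at a small fraction of the cost of computing it.

**Goldstein Stationary Points.** Global minima are intractable here, and so are points close to Clarke stationary points (Kornowski & Shamir, 2021). The standard tractable target is the following (Goldstein, 1977; Zhang et al., 2020). We write $\partial f$ for Clarke's generalized gradient and $B(x,\delta)$ for the closed Euclidean ball.

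**Definition 1** (Goldstein Point). *Let $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial f(y)$. The point $x$ is **$(\epsilon,\delta)$-stationary** if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$.*

**Uniform Goldstein Stationary Points.** Gradient-free methods such as that of Lin et al. (2022) reach a stronger target.

**Definition 2** (Uniform Goldstein Point). *Let $f_\delta(x)$ be the average of $f$ over $B(x,\delta)$. The point $x$ is **$(\epsilon,\delta)$-uniformly stationary** if $\|\nabla f_\delta(x)\|\le\epsilon$.*

**Lemma 1** (Lin et al., 2022, Theorem 3.1). *For Lipschitz $f$, the vector $\nabla f_\delta(x)$ belongs to $\partial_\delta f(x)$.*

**Main Questions.** The paper *On the Verification Complexity of Deterministic Nonsmooth Nonconvex Optimization*, cited below as [VC], introduced verifiers for these notions. It shows that $\min\{d+1,O(L^2/\epsilon^2)\}$ exact gradients certify a Goldstein point, by the exact and approximate Carathéodory theorems. It also shows that a deterministic verifier needs $\Omega(2^d)$ function values to certify a uniform point.

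Finding such points efficiently already requires randomness, so it is natural to give coins to the verifier too. Estimating gradients from values would then cost a factor of $d$, as it does in optimization.

**Q1.** *Can a randomized verifier certify stationarity from a number of function values that does not depend on the dimension?*

**Q2.** *What is the optimal number of queries at each level of confidence, and do gradients reduce it?*

Finally, [VC] observes that its verifier breaks down under inexact queries. Its prover is also computationally unbounded.

**Q3.** *How much numerical error can verification tolerate, and can the prover be efficient?*

**Our Contribution.** We settle Q1 and Q2 up to absolute constants, and answer Q3 at constant soundness error. Throughout, $\kappa=L/\epsilon\ge2$. As in [VC], a *strong* verifier checks a given point, while a *weak* verifier lets the prover propose one.

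**Result I (Section 3).** We show that a single function value can refute a false gradient claim, and that few claims need testing.

**Theorem 1** (Informal, see Theorem 4). *Given an arbitrarily small slack in the radius, Goldstein stationarity can be strongly verified with error $s>0$ from $O(\min\{d,\kappa^2,\kappa\sqrt{\log(1/s)}\})$ exact function values.*

For constant $s$ and large $d$, this is quadratically fewer *values* than the number of *gradients* used in [VC]. Independent repetition would reduce the error at cost $\kappa\log(1/s)$. Our verifier does better by correlating its queries.

**Result II (Section 4).** All three terms are necessary.

**Theorem 2** (Informal, see Theorem 6). *Every weak verifier with error $s$ makes $\Omega(\min\{d,\kappa^2,\kappa\sqrt{\log(1/s)}\})$ queries. This holds for convex functions, with any amount of interaction, and even if each query also returns a subgradient.*

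Thus gradients save only a constant factor at every positive error. The case $s=0$ shows that the certificates of [VC] have optimal length.

**Result III (Section 5).** Randomness also removes the exponential lower bound for uniform points, even with noisy values.

**Theorem 3** (Informal, see Theorems 7–9). *Let $s=1/3$. With a long proof, $O(\kappa)$ values with additive error $\epsilon\delta/(16\sqrt d)$ verify uniform stationarity. If $\kappa\ge5$, $d\ge16$ and the error is $K\epsilon\delta/\sqrt d$, even weak verification needs $\frac16e^{K^2/800}$ values. With error $c\epsilon\delta/(\kappa d^2)$ for a small constant $c$, there is a two-message protocol in which the verifier uses $O(\kappa\sqrt{\log\kappa})$ values and the prover uses $O(\kappa^2)$.*

### 1.1 Prior Work

For finding Goldstein points, Zhang et al. (2020) gave a dimension-free randomized first-order method. Kornowski & Shamir (2023) obtained the rate $O(d\delta^{-1}\epsilon^{-3})$ from stochastic function values. Jordan et al. (2023) proved a linear lower bound for deterministic algorithms, which Kornowski (2026) and Ding & Yuan (2026) made exponential. Kornowski's hard function vanishes at all queried points. Comparing it with the zero function, as in [VC], therefore also rules out short deterministic value certificates for nonuniform points. We know of no earlier tight bound for randomized verifiers.

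Our model belongs to the study of randomized certificates (Aaronson, 2008) and sublinear proof systems (Ergün et al., 2004; Rothblum et al., 2013), where spot-checking a prover's claims is standard. Testing a linear claim on a random input goes back to Freivalds (1977).

Our sampling step uses the Gram–Schmidt walk of Bansal et al. (2018), an algorithmic form of Banaszczyk's theorem. Vector balancing has been applied to thinning (Dwivedi & Mackey, 2021) and to approximate Carathéodory bounds (Reis & Rothvoss, 2022). The choice of scale in Theorem 5 is a quantitative differentiation argument in the spirit of Hytönen & Naor (2019).

Our lower bounds adapt the maximum of coordinates of Nemirovski & Yudin (1983), and the idea of hiding a function below the noise by concentration (Singer & Vondrák, 2015).

## 2 Setup and Problem Definition

**Black-Box Oracle Access.** Let $\mathcal F$ be the class of $L$-Lipschitz functions on $\mathbb R^d$ that are bounded below. A *$\tau$-value oracle* for $f$ is any function $\mathcal O$ with $|\mathcal O-f|\le\tau$. It is *exact* if $\tau=0$. This also models inexact queries, since moving a query by $\tau/L$ changes the value by at most $\tau$. A *first-order oracle* returns $f(y)$ and one element of $\partial f(y)$. Guarantees must hold for every valid oracle.

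**Verification Complexity.** A verifier is a randomized algorithm that knows $d,L,\epsilon,\delta,\tau$. It makes at most $N$ queries, and it may exchange any messages with an unbounded prover who knows $f$.

**Definition 3** (Strong Verification). *A **strong verifier with error $s$** receives a point $x$ and satisfies the following for every $f\in\mathcal F$.*

- *(Completeness) If $x$ is $(\epsilon/2,\delta')$-stationary for some $\delta'<\delta$, some prover makes it accept with probability at least $2/3$.*
- *(Soundness) If $x$ is not $(\epsilon,\delta)$-stationary, no prover makes it accept with probability above $s$.*

*For uniform stationarity, the two hypotheses are $\|\nabla f_\delta(x)\|\le\epsilon/2$ and $\|\nabla f_\delta(x)\|>\epsilon$.*

The condition $\delta'<\delta$ does not appear in [VC], but it is needed when $\kappa>3$. The origin is $(0,\delta)$-stationary for $t\mapsto\frac L3|t-\delta|$. A change on $(\delta,\delta+\alpha)$ destroys its $(\epsilon,\delta)$-stationarity, and the probability that a given verifier queries this interval tends to zero with $\alpha$.

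**Definition 4** (Weak Verification). *A **weak verifier with error $s$** either rejects, or accepts and outputs a point. For every $f\in\mathcal F$, some prover makes it accept with probability at least $2/3$. For every $f\in\mathcal F$ and every prover, it outputs a point that is not $(\epsilon,\delta)$-stationary with probability at most $s$.*

**Lemma 2.** *A strong verifier for either notion gives a weak verifier with the same oracle, error and number of queries.*

*Proof.* By Ekeland's principle, $f$ has a point with a generalized gradient of norm at most $\epsilon/2$, and so does $f_\delta$. The prover sends the relevant point. In the uniform case, soundness follows from Lemma 1. □

## 3 Verification via Vector Balancing

**Theorem 4** (Strong Verification from Values). *For $0<s\le1/3$, there is a strong verifier with error $s$ that reads one message and makes at most*
$$\min\Big\{d+1,\ \lceil64\kappa^2\rceil,\ 2\big\lceil72\kappa\sqrt{\ln(2/s)}\big\rceil\Big\}$$
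*nonadaptive queries to an exact value oracle. It is sound for every locally Lipschitz function, whatever its Lipschitz constant.*

If $x$ is not stationary, then $f$ increases along one fixed direction throughout $B(x,\delta)$. The verifier does not know this direction. Even so, $f$ can rarely agree with an affine function that increases more slowly along it.

**Lemma 3** (One-Value Test). *Let $v$ be a unit vector with $\langle\gamma,v\rangle\ge\epsilon$ for all $\gamma\in\partial_\delta f(x)$. Let $\ell$ be affine with $\langle\nabla\ell,v\rangle\le7\epsilon/8$. For any $y\in\mathbb R^d$ and $\sigma,b>0$, a point $w\sim\mathcal N(y,\sigma^2I)$ satisfies*
$$\Pr\big[w\in B(x,\delta)\text{ and }|f(w)-\ell(w)|\le b\big]\le\frac{8b}{\epsilon\sigma}.$$

*Proof.* Condition on the component of $w$ orthogonal to $v$. By Lebourg's mean value theorem (Clarke, 1990), $f-\ell$ increases at rate at least $\epsilon/8$ on the part of the resulting line inside $B(x,\delta)$. The event therefore confines $\langle w,v\rangle$ to an interval of length $16b/\epsilon$. This variable has density at most $1/(2\sigma)$. □

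To choose which claims to test, we use the following result, rescaled from signs to $\{0,1\}$.

**Fact 1** (Bansal et al., 2018). *Let $z_1,\dots,z_m$ have Euclidean norm at most one, and let $p\in[0,1]^m$. One can sample $b\in\{0,1\}^m$ in polynomial time so that $Z=\sum_i(b_i-p_i)z_i$ satisfies, for all $\theta\ne0$ and $t>0$,*
$$\Pr[\langle Z,\theta\rangle\ge t]\le\exp\big(-t^2/(20\|\theta\|^2)\big).$$

The bound does not depend on $m$. A balanced sample of about $q$ gradients thus has the right mean in each fixed direction up to $O(L/q)$. An independent sample only guarantees $O(L/\sqrt q)$.

Set
$$M=\min\{d+1,\lceil64\kappa^2\rceil\},\qquad q=\big\lceil72\kappa\sqrt{\ln(2/s)}\big\rceil,\qquad\eta=s\epsilon/24.$$
The prover sends a scale $\sigma>0$, points $y_1,\dots,y_m$ with $m\le M$, convex weights $\lambda_i$, and affine functions $\ell_i$ with gradients $g_i$. We state the verifier for a $\tau$-value oracle. Theorem 4 concerns $\tau=0$.

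---

1. Reject unless $\eta\sigma\ge2\tau$, $\|\sum_i\lambda_ig_i\|\le3\epsilon/4$, and every $i$ satisfies $\|g_i\|\le L$ and $\|y_i-x\|+4\sqrt d\,\sigma\le\delta$.
2. If $m\le2q$, let $I=[m]$. Otherwise apply Fact 1 with $z_i=(g_i/L,1)/\sqrt2$ and $p_i=q\lambda_i-\lfloor q\lambda_i\rfloor$. Let $n_i=\lfloor q\lambda_i\rfloor+b_i$ and $I=\{i:n_i>0\}$. Reject if $|I|>2q$.
3. For each $i\in I$, draw $w_i\sim\mathcal N(y_i,\sigma^2I)$. Accept if every $i\in I$ satisfies $\|w_i-y_i\|\le4\sqrt d\,\sigma$ and $|\mathcal O(w_i)-\ell_i(w_i)|\le\eta\sigma$.

---

The analysis is in Appendix A. The stationarity of a given point may depend on arbitrarily small features of $f$, so $\sigma$ cannot be bounded below in advance. It can be if the prover chooses the point.

**Theorem 5** (Bounded Precision). *For an absolute constant $C$, weak verification with error $0<s\le1/3$ is possible with one message, the number of queries in Theorem 4, and a $\tau$-value oracle with*
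$$\tau=\frac{\epsilon\delta}{\sqrt d}\,2^{-C\kappa^5s^{-2}\log(\kappa/s)}.$$

The proof is in Appendix B.

## 4 Verification Lower Bounds

**Theorem 6** (Lower Bound for Weak Verification). *Let $0\le s\le1/3$. Every weak verifier with error $s$ and a first-order oracle has $N\ge1$ and*
$$N+1\ge\frac1{25}\min\big\{d,\ \kappa^2,\ \kappa\sqrt{\ln(1/s)}\big\},$$
*even if $\mathcal F$ is restricted to convex functions. For $s=0$, the last term is omitted.*

We delete $r$ random pieces from a maximum of $k$ linear functions. This creates a slope of $L\sqrt r/k$. A verifier that sees a tenth of the pieces misses the deletion with probability $e^{-O(r)}$.

*Proof.* A verifier with no queries behaves identically on all functions when the prover is fixed. It fails on $\max\{Ly_1,-A\}$ for large $A$, so $N\ge1$.

Put $k=10(N+1)$ and $r=\lfloor(k/\kappa)^2\rfloor+1$. If $k>d$, we are done. If $r>k/2$, then $(k/\kappa)^2>k/2-1\ge2k/5$, so $k>2\kappa^2/5$ and we are done. Assume that neither holds.

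For $j\in[k]$ and $R\subset[k]$ with $|R|=r$, define
$$g_j=L\Big(e_j-\frac1k\sum_{i\le k}e_i\Big),\qquad f(y)=\max_{j\in[k]}\langle g_j,y\rangle,\qquad f_R(y)=\max\Big\{\max_{j\notin R}\langle g_j,y\rangle,\,-2L\delta\Big\}.$$
These functions are convex and $L$-Lipschitz, and $f\ge0$ because $\sum_jg_j=0$.

Let $j(y)$ be the least index attaining $f(y)$, and let the oracle for $f$ return $(f(y),g_{j(y)})$. If $j(y)\notin R$, this answer is also valid for $f_R$, and we let the oracle for $f_R$ return it.

If $j(x)\notin R$, then $x$ is not $(\epsilon,\delta)$-stationary for $f_R$. Indeed, $f_R(x)\ge0$, so the constant piece is inactive near $B(x,\delta)$. Moreover, the unit vector $v=-r^{-1/2}\sum_{i\in R}e_i$ satisfies
$$\langle g_j,v\rangle=L\sqrt r/k>\epsilon\qquad\text{for all }j\notin R.$$

Run the verifier on $f$ with its honest prover. In an accepting run, let $J$ collect the indices $j(y)$ of the queries and of the output. Then $|J|\le k/10$. An independent uniformly random $R$ misses $J$ with probability
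$$\prod_{i=0}^{r-1}\Big(1-\frac{|J|}{k-i}\Big)\ge(4/5)^r.$$
In that case, the same coins and the same prover produce the same run on $f_R$, and the output is wrong. Averaging over $R$ gives $s\ge\frac23(4/5)^r$.

This is impossible for $s=0$. For $0<s\le1/3$, it implies $r\ge1+\ln(1/s)$, and hence $k\ge\kappa\sqrt{\ln(1/s)}$. □

Combining Theorems 4 and 6 with Lemma 2 gives our main result.

**Corollary 1.** *For $0<s\le1/3$, the complexity of strong or weak verification, with an exact value oracle or a first-order oracle, is $\Theta(\min\{d,\kappa^2,\kappa\sqrt{\log(1/s)}\})$.*

## 5 Oracle Precision and Efficient Provers

We now consider uniform points. We use the standard identities
$$\nabla h_\delta(x)=\mathbb E\,\nabla h(w)=\frac d\delta\,\mathbb E[h(x+\delta u)\,u],\tag{1}$$
where $h$ is Lipschitz, $w$ is uniform in $B(x,\delta)$, and $u$ is uniform on the unit sphere.

**Theorem 7** (Uniform Stationarity under Noise). *Let $\tau=\epsilon\delta/(16\sqrt d)$ and $0<s\le1/3$. Uniform stationarity has a strong verifier with error $s$ that makes $\lceil8\kappa\ln(1/s)\rceil$ queries to a $\tau$-value oracle. It reads one message, whose length may be exponential in $d\log(d\kappa)$.*

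*Proof.* Let $h$ be $2L$-Lipschitz and let $a>0$. Write $h=h'+h''$, where $h'$ is $h$ clipped to $[-a,a]$. The second identity in (1) gives $\|\nabla h'_\delta(x)\|\le a\sqrt d/\delta$, since $\mathbb E|u_1|\le1/\sqrt d$. The function $h''$ is $2L$-Lipschitz, and its gradient vanishes almost everywhere on $\{|h|\le a\}$. Hence
$$\|\nabla h_\delta(x)\|\le a\sqrt d/\delta+2L\Pr[|h(w)|>a].\tag{2}$$

The prover sends an $L$-Lipschitz function $p$, specified as the McShane extension of its values on a finite net. The verifier checks that $\|\nabla p_\delta(x)\|\le9\epsilon/16$. It then checks that $|\mathcal O(w)-p(w)|\le2\tau$ at independent uniform points $w\in B(x,\delta)$.

An honest prover takes $|p-f|\le\tau$ on the ball. By (2) with $a=\tau$, all checks pass.

Suppose that $\|\nabla f_\delta(x)\|>\epsilon$ and that the first check passes. Applying (2) with $h=f-p$ and $a=3\tau$ gives $\Pr[|h(w)|>3\tau]\ge1/(8\kappa)$. Any such point causes rejection. □

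By Theorem 6 and Lemma 2, the number of queries is optimal for constant $s$ and $d\ge\kappa$. The order of the noise is also the largest that allows a dimension-free bound.

**Theorem 8** (Noise Threshold). *Let $\kappa\ge5$ and $d\ge16$. Every weak verifier with error $1/3$ and a $\tau$-value oracle has*
$$N\ge\frac16\exp\Big(\frac{d\tau^2}{800\,\epsilon^2\delta^2}\Big).$$

*Proof.* For independent uniform phases $\phi_i\in[0,2\pi)$, let
$$f_\phi(y)=\frac{20\epsilon\delta}{d}\sum_{i=1}^d\cos\Big(\frac{\sqrt d\,y_i}{4\delta}+\phi_i\Big).$$
This function is bounded and $5\epsilon$-Lipschitz, and its Hessian has norm at most $5\epsilon/(4\delta)$. Put $\beta=\exp(-d\tau^2/(800\epsilon^2\delta^2))$. For each fixed $y$, Hoeffding's inequality gives
$$\Pr[|f_\phi(y)|>\tau]\le2\beta,\qquad\Pr[\|\nabla f_\phi(y)\|<5\epsilon/2]\le e^{-d/8}<1/6.$$
If $\|\nabla f_\phi(y)\|\ge5\epsilon/2$, every vector in $\partial_\delta f_\phi(y)$ has norm at least $5\epsilon/4$.

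Run the verifier on the zero function, with exact answers and its honest prover. Let the oracle for $f_\phi$ return zero wherever $|f_\phi|\le\tau$. Each accepting run is then an erroneous run on $f_\phi$ with probability at least $5/6-2N\beta$ over $\phi$. Soundness forces $\frac23(\frac56-2N\beta)\le\frac13$, which is the claim. □

A round of interaction makes the prover efficient. It also allows objectives $f(y)=\mathbb E_\xi F(y;\xi)$ in which a query evaluates a single component, such as the loss on one training example.

**Theorem 9** (Efficient Prover). *Suppose that every $F(\cdot\,;\xi)$ is $L$-Lipschitz and that the verifier can sample $\xi$. Suppose that both parties can evaluate $F$ within $\tau=\epsilon\delta/(50000\,\kappa d^2)$. Then uniform stationarity of $f$ has a two-message strong verifier with error $1/3$ that makes $O(\kappa\sqrt{\log\kappa})$ evaluations. Given $x$, the honest prover makes $O(\kappa^2)$ evaluations and sends $O(\kappa^2\log\kappa)$ bits.*

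The verifier asks for difference quotients along a constant number of random directions and spot-checks the answers. The proof is in Appendix C. We do not know whether the factor $\sqrt{\log\kappa}$ is needed for an efficient prover at this precision.

## A Proof of Theorem 4

The verifier makes at most $\min\{M,2q\}$ queries.

**Soundness.** We allow any $\tau\ge0$. Suppose that $x$ is not $(\epsilon,\delta)$-stationary and that the message passes Step 1. Let $v$ be the direction of the minimum-norm point of the compact convex set $\partial_\delta f(x)$. Then $\langle\gamma,v\rangle>\epsilon$ on this set.

Put $c_i=\langle g_i,v\rangle-7\epsilon/8$, and call $i$ *false* if $c_i\le0$. Step 1 gives
$$\sum_i\lambda_ic_i\le-\epsilon/8.\tag{3}$$
So a false index exists, and $I$ contains it when $m\le2q$.

Suppose that $m>2q$ and that $I$ contains no false index. Then $\sum_in_ic_i\ge0$. Let $\theta=\sqrt2\,(Lv,-7\epsilon/8)$, so that $\langle z_i,\theta\rangle=c_i$ and $\|\theta\|\le2L$. By (3),
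$$\langle Z,\theta\rangle=\sum_i(n_i-q\lambda_i)c_i\ge q\epsilon/8.$$
By Fact 1, this has probability at most $\exp(-q^2/(5120\kappa^2))\le s/2$.

If $I$ contains a false index $i$, acceptance requires $w_i\in B(x,\delta)$ and
$$|f(w_i)-\ell_i(w_i)|\le\eta\sigma+\tau\le3\eta\sigma/2.$$
By Lemma 3, this has probability at most $12\eta/\epsilon=s/2$. The total error is at most $s$.

**Completeness.** Call a point $y$ together with an affine function $\ell$ *good at scale $\sigma$* if $\|\nabla\ell\|\le L$, $\|y-x\|+4\sqrt d\,\sigma\le\delta$, and
$$\Pr_{w\sim\mathcal N(y,\sigma^2I)}\big[\|w-y\|\le4\sqrt d\,\sigma\text{ and }|f(w)-\ell(w)|>\eta\sigma/2\big]\le\frac1{10M}.\tag{4}$$

**Lemma 4.** *Suppose that $\eta\sigma\ge2\tau$, and that some convex combination of the gradients of good pairs at scale $\sigma$ has norm at most $5\epsilon/8$. Then some message is accepted with probability at least $2/3$.*

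*Proof.* The average of $\lceil64\kappa^2\rceil$ independent samples from the combination has mean squared error at most $(\epsilon/8)^2$. Some such average therefore has norm at most $3\epsilon/4$. Carathéodory's theorem expresses it using at most $M$ pairs, and the prover sends these. Step 1 passes.

Step 2 rejects only if $\sum_i(n_i-q\lambda_i)>q$. By Fact 1 with $\theta=(0,\sqrt2)$, this has probability at most $e^{-q^2/40}$.

By (4) and Gaussian concentration of the norm, Step 3 rejects with probability at most $1/10+(d+1)e^{-9d/2}$. These probabilities sum to less than $1/3$. □

Now let $x$ be $(\epsilon/2,\delta')$-stationary with $\delta'<\delta$. Every element of $\partial_{\delta'}f(x)$ is a limit of convex combinations of gradients at differentiability points in the interior of $B(x,\delta)$. Hence finitely many of these gradients have a convex combination of norm at most $5\epsilon/8$.

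Pair each of the corresponding points with the first-order Taylor polynomial of $f$ there. For small enough $\sigma$, differentiability makes the event in (4) empty, and all pairs are good. Lemma 4 with $\tau=0$ completes the proof. □

## B Proof of Theorem 5

The prover sends $x$ along with a message for the verifier of Section 3. Soundness was proved in Appendix A, so it suffices to find $x$ and a large enough scale for Lemma 4.

Let $f^\sigma(y)$ be the mean of $f$ under $\mathcal N(y,\sigma^2I)$. For a small absolute constant $c$, put
$$\rho=cs\kappa^{-5/2},\qquad\sigma_j=\frac{\rho^j\delta}{16\sqrt{d\kappa}}.$$
The function $f^{\sigma_0}$ is smooth and bounded below, so some $x$ has $\|\nabla f^{\sigma_0}(x)\|\le\epsilon/2$.

Let $Y_0=x$, and let the increments $Y_{j+1}-Y_j$ be independent with law $\mathcal N(0,(\sigma_j^2-\sigma_{j+1}^2)I)$. Then $G_j=\nabla f^{\sigma_j}(Y_j)$ is a martingale of norm at most $L$. Its increments are orthogonal, so some $j<\lceil\rho^{-2}\rceil$ satisfies
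$$\mathbb E\|G_{j+1}-G_j\|^2\le\rho^2L^2.$$

Fix this $j$. Define $\ell(w)=f^{\sigma_j}(Y_j)+\langle G_j,w-Y_j\rangle$, and draw $W\sim\mathcal N(Y_{j+1},\sigma_{j+1}^2I)$. Given $Y_j$, the point $W$ has law $\mathcal N(Y_j,\sigma_j^2I)$, and $H=f(W)-\ell(W)$ has mean zero.

We split the variance of $H$ by conditioning further on $Y_{j+1}$. The function $f-\ell$ is $2L$-Lipschitz. The conditional mean of $H$, as a function of $Y_{j+1}$, has gradient $G_{j+1}-G_j$. Two applications of the Gaussian Poincaré inequality give
$$\mathbb EH^2\le4L^2\sigma_{j+1}^2+\sigma_j^2\,\mathbb E\|G_{j+1}-G_j\|^2\le5\rho^2L^2\sigma_j^2.$$

By the inequalities of Chebyshev and Markov, $(Y_j,\ell)$ violates (4) with probability at most $200M\rho^2L^2/\eta^2$. Since $M\le65\kappa^2$, this is at most $1/(32\kappa)$ for small $c$. Also, $4\sqrt d\,\sigma_j\le\delta/2$ and
$$\Pr[\|Y_j-x\|>\delta/2]\le4d\sigma_0^2/\delta^2\le1/(32\kappa).$$

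The pair is therefore good with probability at least $1-1/(16\kappa)$. Conditioning on this event moves the mean of $G_j$ by at most $2L/(16\kappa)=\epsilon/8$. The conditional mean thus has norm at most $5\epsilon/8$, and it lies in the convex hull of the gradients of good pairs.

Lemma 4 now applies whenever $\tau\le\eta\sigma_j/2$. As $j\le\rho^{-2}$, the stated $\tau$ meets this condition for large $C$. □

## C Proof of Theorem 9

Set
$$m=4000,\qquad n=\lceil10^6\kappa^2\rceil,\qquad t=\frac{\delta}{500\kappa d^2},\qquad A=L\sqrt{2\ln(2000\kappa)}.$$
Note that $\tau/t=\epsilon/100$.

**Protocol.** The verifier sends independent samples $z_1,\dots,z_m\sim\mathcal N(0,I)$, uniform points $w_1,\dots,w_n\in B(x,\delta)$, and $\xi_1,\dots,\xi_n$. Define
$$X_{ij}=\frac{F(w_i+tz_j;\xi_i)-F(w_i-tz_j;\xi_i)}{2t},$$
and let $\bar X_{ij}$ be $X_{ij}$ clipped to $[-A,A]$. Two evaluations determine $\bar X_{ij}$ within $0.01\epsilon$.

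The prover replies with a table $P\in[-A,A]^{n\times m}$. An honest prover rounds its computed entries to $O(\log\kappa)$ bits each, so that $|P_{ij}-\bar X_{ij}|\le0.02\epsilon$. The verifier rejects if
$$T(P):=\frac1m\sum_j\Big|\frac1n\sum_iP_{ij}\Big|>\frac\epsilon2.$$
Otherwise it recomputes $\lceil24A/\epsilon\rceil$ independent uniformly chosen entries. It accepts if each is within $0.03\epsilon$ of the claim.

**The true statistic.** Let $\gamma=\nabla f_\delta(x)$. For fixed $(w_i,\xi_i)$, the quotient $X_{ij}$ is an odd $L$-Lipschitz function of $z_j$. Hence $\mathbb EX_{ij}^2\le L^2$ and $\Pr[|X_{ij}|>a]\le2e^{-a^2/(2L^2)}$. There are three sources of error.

1. Clipping contributes $\mathbb E|X_{ij}-\bar X_{ij}|\le2Le^{-A^2/(2L^2)}=\epsilon/1000$.
2. Given $z_j$, the entries of column $j$ of $X$ are independent with mean $\mu_j=(f_\delta(x+tz_j)-f_\delta(x-tz_j))/(2t)$. Thus $\mathbb E|\frac1n\sum_iX_{ij}-\mu_j|\le L/\sqrt n\le\epsilon/1000$.
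3. By (1), $\nabla f_\delta$ is $(dL/\delta)$-Lipschitz. Thus $\mathbb E|\mu_j-\langle\gamma,z_j\rangle|\le d^2Lt/(2\delta)=\epsilon/1000$.

By Markov's inequality, $T(\bar X)$ is within $0.04\epsilon$ of $\frac1m\sum_j|\langle\gamma,z_j\rangle|$, except with probability $0.075$. The latter average has mean $\sqrt{2/\pi}\,\|\gamma\|$. By Chebyshev's inequality, it lies in $[0.75\|\gamma\|,0.85\|\gamma\|]$, except with probability $0.05$. Both estimates hold with probability at least $7/8$, and we now assume that they do.

**Completeness.** If $\|\gamma\|\le\epsilon/2$, the honest table has $T(P)\le0.485\epsilon$ and passes every spot check.

**Soundness.** If $\|\gamma\|>\epsilon$, then $T(\bar X)\ge0.71\epsilon$. Any table with $T(P)\le\epsilon/2$ therefore differs from $\bar X$ by at least $0.21\epsilon$ on average. Each difference is at most $2A$, so at least a fraction $0.17\epsilon/(2A)$ of the differences exceed $0.04\epsilon$.

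Checking any such entry causes rejection. The verifier misses all of them with probability at most $e^{-2}$, so the total error is at most $1/8+e^{-2}<1/3$. □
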